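# Optimal Learning Bounds for Deictic Object-Oriented Transition Dynamics with Many Effect Types and Few Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deictic object-oriented representations describe transition dynamics by decision trees over $D$ predicates, with leaves drawn from one of $N$ hypothesised effect types. The published KWIK bound for these dynamics is proportional to $ND$. It is loose for some parameters and unattainable for others. In this paper we determine the optimal joint dependence on $N$ and $D$, exactly when $N$ is large. We then allow $k$ wrong predictions, give an algorithm that improves on the general trade-off for finite classes, and determine the optimal exponent of $D$ for every $k$ and every fixed family of effect types. In particular, when effects may repeat and trees have up to $L$ leaves, a bound linear in $D$ is possible if and only if $k\ge L-2$.

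## 1 Introduction

A model of the transition dynamics is most useful to a reinforcement learning agent when it can be learned quickly and reused across tasks. Object-oriented MDPs [2] provide such models with guarantees in the KWIK (knows what it knows) framework [3], where a learner may answer $\perp$ ("I don't know") a bounded number of times but may never be wrong. Marom and Rosman [1] introduced Deictic OO-MDPs, later developed in [4], whose dynamics are shared by all tasks of a schema. Theorem 1 of [1] states the KWIK bound

$$N\big(K_0M+K_1(D+1)+1\big)+N-1. \tag{1}$$

Here there are $D$ predicates and $N$ effect types. Each type has up to $K_1$ conjunctive effects, which occur at most at one leaf of a decision tree, and up to $K_0$ disjunctive effects, which occur at most at $M$ leaves.

This bound has two weaknesses. It pays for every effect type separately, although all types use the same predicates. It also undercounts disjunctive effects, which can force on the order of $D^M$ answers of $\perp$ (subsection 2.3).

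The standard remedy for a large KWIK bound is to allow $k$ mistakes. Sayedi, Zadimoghaddam and Blum [5] showed that $(k+1)|H|^{1/(k+1)}$ answers of $\perp$ then suffice for any finite class $H$. Sharper results are known for disjunctions [6], and Zhang and Chaudhuri [7] characterise the optimum for binary classes by an extended Littlestone dimension. We know of no evaluation of this optimum for decision trees. Recent tight bounds for abstention under adversarial injections [11] and for label queries on trees [12] concern different protocols.

In this paper we address both weaknesses. Write $L=K_0M+K_1$.

- **Without mistakes** (Theorem 1), the optimal bound is $\Theta(N+\min\{ND^{\mu},D^{L-1}\})$, where $\mu=M$ if $K_0\ge1$ and $\mu=1$ otherwise. For two conjunctive effects it is exactly $N+D$, where (1) gives $2N(D+2)-1$.
- **With $k$ mistakes** (Theorem 2), we give an explicit bound for all parameters. As in (1), and unlike the bound of [5], its exponents do not depend on $K_1$. It is optimal in both $N$ and $D$ when $K_1$ is large enough.
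- **For every fixed family of effect types and every $k$** (Theorem 3), the optimal bound is $\Theta(D^{\beta_k})$, where $\beta_k$ is given by a finite formula.

Section 2 sets out the framework, section 3 states the results, and section 4 draws consequences. Full proofs are in the supplementary material.

## 2 Framework

### 2.1 Background

Fix an action and an attribute with domain $V$. Evaluating the $D$ deictic predicates on an object and a state gives a vector $x\in\{0,1\}^D$.

An *effect* is a map $e:V\to V$. An *effect type* $g$ has a finite set $g.E$ of effects, each marked conjunctive ($m_e=1$) or disjunctive ($m_e=M$, where $M\ge2$). A *tree of type $g$* is a full binary decision tree with predicates at its internal nodes and effects of $g$ at its leaves, in which each $e$ labels at most $m_e$ leaves. We write $t(x)$ for the effect that tree $t$ assigns to $x$. The *hypothesis* $(g,t)$ says that the attribute value $v$ changes to $t(x)(v)$.

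The learner is given a family $\hat{\mathcal G}$ of $N$ types, each with at most $K_0$ disjunctive and $K_1$ conjunctive effects, and some hypothesis is true. Every tree has at most $L$ leaves. We assume $K=K_0+K_1\ge2$.

Following [1], effect sets are *invertible*: distinct effects of one type take distinct values at every $v$. Let $\lambda_g(v,y)$ be the effect of $g$ that maps $v$ to $y$, or the symbol $*$ if there is none. Thus $(g,t)$ is consistent with the observation $(x,v,y)$ exactly when $t(x)=\lambda_g(v,y)$.

### 2.2 Learning with a mistake budget

In each round an adversary presents any pair $(x,v)$. The learner, which is deterministic, predicts a value or returns $\perp$. It then sees the true next value.

Let $B_k(\hat{\mathcal G},D)$ be the least $B$ such that some learner always makes at most $k$ mistakes and returns $\perp$ at most $B$ times. Let $B_k^*(N,D)$ be its largest value over families of $N$ types with parameters $K_0,K_1,M$. The case $k=0$ is the KWIK protocol, since feedback after a prediction that is guaranteed to be correct carries no information. So (1) is a claim about $B_0^*(N,D)$.

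We write $\Phi(n,m)=\sum_{i=0}^m\binom ni$ and $[n]=\{1,\dots,n\}$.

### 2.3 Limitations of the existing bound

Consider a door that opens only when at most two unknown predicates are all true, and that may never open. There is one type, with a conjunctive effect "open" and a disjunctive effect "no change", and $M=2$.

Present the vectors with at most two ones in order of increasing weight, and always report no change. In each round the conjunction of the currently true predicates is still a possible opening condition, so the learner must return $\perp$. This happens $1+D+\binom D2$ times, whereas (1) equals $D+4$. Hence (1) fails for $D\ge4$.

The proof in [1] counts one memorised truth assignment per disjunctive leaf, but a leaf can cover many assignments. The bound is valid when $K_0=0$.

## 3 Learning transition dynamics

### 3.1 Sharing observations between effect types

Recall that $\mu=M$ if $K_0\ge1$ and $\mu=1$ otherwise. Put $\ell=L-1-\mu\ge0$.

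**Theorem 1.**

(a) Algorithm 1 makes no mistakes and has KWIK bound
$$N-1+\min\Big\{N\big(K_0\Phi(D,M)+K_1(D+1)\big),\ \Phi(D,L-1)\Big\}.$$
Each round takes time polynomial in $N$, $K$, $D$ and the number of stored observations.

(b) If $N\ge\Phi(D,\ell)$, then $B_0^*(N,D)=N-1+\Phi(D,L-1)$.

(c) For every $N$ and every $D\ge L-1$,
$$B_0^*(N,D)\ge N-1+\tfrac12\min\Big\{N\tbinom{D-\ell}{\mu},\ \tbinom D{L-1}\Big\}.$$

Consequently $B_0^*(N,D)=\Theta(N+\min\{ND^\mu,D^{L-1}\})$ for $D\ge L-1$, with constants depending only on $K_0,K_1,M$. With one conjunctive effect and one other effect we have $\ell=0$, so (b) gives the exact optimum for all $N$ and $D$.

Let $\phi_m(x)\in\mathbb R^{\Phi(D,m)}$ list the monomials $\prod_{i\in S}x_i$ with $|S|\le m$.

---

**Algorithm 1: learning without mistakes.** Initially all types are live and no observations $(x_s,v_s,y_s)$ are stored. On input $(x,v)$:

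1. If $\phi_{L-1}(x)=\sum_sa_s\phi_{L-1}(x_s)$ for some real coefficients, each live type $g$ proposes an effect $e$ that maximises $\sum_{s:\lambda_g(v_s,y_s)=e}a_s$.
2. Otherwise each live type $g$ proposes an effect $e$ with $\phi_{m_e}(x)\in\operatorname{span}\{\phi_{m_e}(x_s):\lambda_g(v_s,y_s)=e\}$, if there is one.
3. If every live type has a proposal and all proposals map $v$ to the same value, predict that value.
4. Otherwise return $\perp$, observe $y$ and store $(x,v,y)$. Remove each type $g$ that has $\lambda_g(v,y)=*$ or that proposed an effect other than $\lambda_g(v,y)$.

---

Steps 2 to 4 combine known ideas: an $M$-term DNF is an $M$-CNF [9], and linear functions and unions of classes are KWIK learnable [3]. See [10] for the general connection with rank. The improvement comes from step 1. A linear dependence among the inputs does not involve their labels, so it serves every type at once.

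### 3.2 Learning with $k$ mistakes

**Definition 1.** If $K_0\ge1$, write $k+1=qK_0+r$ with $1\le r\le K_0$, and set
$$\Lambda_k(N,D)=\min\Big\{\big(ND^{r(M-1)}\big)^{\frac1{r(q+1)}},\ \big(ND^{K_0(M-1)}\big)^{\frac1{k+1}}\Big\}.$$
If $K_0=0$, set $\Lambda_k(N,D)=N^{1/(k+1)}$.

**Theorem 2.**

(a) For all values of the parameters, Algorithm 2 makes at most $k$ mistakes and returns $\perp$ at most
$$(k+1)^2(L+1)(D+1)\,\Lambda_k(3N,4D)$$
times.

(b) Fix $K_0,K_1,M$ and $k\le K-2$. For all sufficiently large $D$, and uniformly over $1\le N\le D^{K-k-2}$,
$$B_k^*(N,D)=\Theta\big(D\,\Lambda_k(N,D)\big).$$

There are on the order of $ND^{L-1}$ hypotheses, so the general trade-off [5] gives $O((ND^{L-1})^{1/(k+1)})$. For $k<K-2$, part (a) improves on this by a factor of order at least $D^{(K-k-2)/(k+1)}$.

To describe the algorithm, add $*$ to every type as a dummy conjunctive effect that labels no leaf.

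**Definition 2.** A *skeleton* for effect $e$ is a decision tree with at most $m_e$ leaves and no leaf labels. Its leaves partition $\{0,1\}^D$ into *cells*. For each type $g$, effect $e$ and skeleton for $e$ there is an *expert* of $(g,e)$. In each cell, the expert keeps the smallest subcube containing the vectors of that cell on which it has been trained. It *claims* $x$ if $x$ lies in one of these subcubes. An untrained expert claims nothing.

**Definition 3.** Let $n=(n_{g,e})$ count the remaining experts of each pair $(g,e)$. With $\Lambda=\Lambda_k(3N,4D)$ and $\theta=1+\frac1{k+1}$, put
$$w_j(g,n)=\max_{p}\prod_{e\in g.E\cup\{*\}}\min\{1,\ n_{g,e}\Lambda^{-p_e}\},\qquad W_j(n)=\theta^j\sum_g w_j(g,n).$$
The maximum is over nonnegative integers $p_e$ with sum $j$.

---

**Algorithm 2: learning with $k$ mistakes.** Start with all experts and $j=k$. On input $(x,v)$:

1. For each value $y$ that some effect produces from $v$, let $n^y$ be the counts that would remain after deleting, for every $g$, the experts of $(g,\lambda_g(v,y))$ that claim $x$.
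2. If $W_j(n^y)<1$ for some such $y$, predict $y$. If the prediction is wrong, carry out that deletion and decrease $j$ by one.
3. Otherwise return $\perp$, observe $y$, and for every $g$ train all remaining experts of $(g,\lambda_g(v,y))$ on $x$.

---

An expert applies the conjunctive update of $DOORMAX$ [2] within each cell. The idea of predicting only when a mistake would be very informative comes from [5]. The new ingredients are the skeletons and the potential. A skeleton guesses only the at most $M-1$ predicates that separate the leaves of one effect from each other. The maximum over $p$ accounts for every way in which the adversary could spread the remaining mistakes over the effects.

### 3.3 The optimal exponent for every mistake budget

**Definition 4.** A *shape* is a tree of some type with its predicates erased and its leaf labels kept. A *probe* of a shape is a pair $(e,u)$, where $u$ is an internal node and effect $e$ occurs in exactly one of the two subtrees of $u$. The *support* of the probe consists of $u$ and those ancestors of $u$ that have $e$ in both subtrees.

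**Theorem 3.** Fix $M$, $k$ and a family $\hat{\mathcal G}$ in which some type has at least two effects. Then $B_k(\hat{\mathcal G},D)=\Theta(D^{\beta_k})$ as $D\to\infty$, where
$$\beta_k=\max\ \min_{\emptyset\ne J\subseteq\{0,\dots,k\}}\frac{\big|\bigcup_{c\in J}S_c\big|}{|J|}.$$
The maximum is over shapes of types in $\hat{\mathcal G}$ and over the supports $S_0,\dots,S_k$ of $k+1$ probes of that shape, with repetition allowed.

Intuitively, each node hides one choice among $D$ predicates. The adversary needs $k+1$ searches, each of which can be ended by one mistake. A search can draw only on the nodes in one support, and $\beta_k$ measures the best way to share the nodes among the searches.

## 4 Consequences

### 4.1 Recovering a linear bound

**Corollary 1.** Suppose that $K_0\ge1$ and that some type in $\hat{\mathcal G}$ has exactly $K_0$ disjunctive and $K_1$ conjunctive effects. Then
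$$\beta_k=1+\frac{M-1}{\lceil (k+1)/K_0\rceil}\quad(0\le k\le K-2),\qquad \beta_k=\frac{L-1}{k+1}\quad(L-M-1\le k\le L-2).$$
Moreover, $B_k(\hat{\mathcal G},D)=O(D)$ if and only if $k\ge L-2$.

For example, take three conjunctive effects and one disjunctive effect with $M=4$.

| Mistakes $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Optimal order of the bound | $D^4$ | $D^{5/2}$ | $D^2$ | $D^{3/2}$ | $D^{6/5}$ | $D$ |

### 4.2 Transfer across tasks with a teacher

Walsh, Hewlett and Morrison [8] showed that a mistake budget can be paid for with demonstrations. Their argument takes the following form here.

**Corollary 2.** Suppose a deterministic schema has $P$ attribute–action pairs, each with a learner that makes at most $k$ mistakes and returns $\perp$ at most $B$ times. An agent faces any sequence of finite-horizon tasks from the schema, with known rewards. After a suboptimal episode in which every transition was predicted correctly, a teacher shows an optimal trajectory. Then the agent can ensure that, over the whole sequence, at most $P(B+k)$ episodes are suboptimal and at most $Pk$ demonstrations are given.

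## 5 Concluding remarks

We have replaced (1) by a KWIK bound that is optimal jointly in $N$ and $D$, and we have determined how the exponent of $D$ falls with each permitted mistake. The lower bounds concern deterministic learners and unrestricted predicate vectors. Those in Theorems 1 and 2 are worst case over effect types, while Theorem 3 applies to each fixed family. For $k\ge1$ and growing $N$ outside the range of Theorem 2(b), we have not determined the optimal order.

---

# Supplementary Material

## S1 Constructions used in the lower bounds

A *chain* is a tree whose internal nodes form a path. At each node the value 0 leads to that node's own leaf, and the value 1 leads onwards, ending at a *terminal* leaf.

The family $\mathcal U_N$ has domain $V=\mathbb Z_K^N$. Each type $g\in[N]$ has effects numbered $0,\dots,K-1$, of which the first $K_0$ are disjunctive. Effect $i$ of type $g$ is
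$$v\mapsto(i-v_g)\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. These types are invertible, and
$$(g,t)\text{ predicts }0\text{ on }(x,v)\iff v_g=t(x). \tag{2}$$

A hypothesis of type $g$ depends on the coordinate $v_g$ and on no other coordinate of $v$. So different types never define the same dynamics, and the assumption in [1] that exactly one type is true is respected.

## S2 Proof of Theorem 1

**(a)** Let $(g,t)$ be true. We first show that any proposal made by $g$ equals $t(x)$.

Since $t$ has depth at most $L-1$, the indicator of $t(x)=e$ is a linear function of $\phi_{L-1}(x)$. The sum in step 1 therefore equals this indicator, and it is maximised only at $e=t(x)$.

For step 2, suppose $t(x)\ne e$. For each leaf labelled $e$, choose a coordinate at which $x$ violates the path to that leaf. The indicator of agreeing with $x$ on the chosen coordinates is a polynomial of degree at most $m_e$. It equals 1 at $x$ and vanishes on $t^{-1}(e)$. So $\phi_{m_e}(x)$ is outside the span in step 2, and $e$ is not proposed.

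It follows that the true type is never removed and that every prediction is correct.

At most $N-1$ rounds remove a type. Consider any other round with answer $\perp$. All proposals in it were correct, so some live type $g'$ made none, and $e=\lambda_{g'}(v,y)\ne*$. Storing the observation then increases both the dimension of the span in step 1 and the dimension of the span for $(g',e)$ in step 2. The former is at most $\Phi(D,L-1)$. The latter dimensions sum to at most $N(K_0\Phi(D,M)+K_1(D+1))$. This proves the bound.

Finally, $\langle\phi_m(x),\phi_m(x')\rangle=\Phi(x\cdot x',m)\le2^D$. The span tests and coefficients can therefore be computed from Gram matrices in the stated time.

**(b) and (c)** Use $\mathcal U_N$. Fix an effect number $e$ with $m_e=\mu$ and another effect number $e'$. Give each type $g$ a set $A_g\subseteq[D]$ of size at most $\ell$. Say that $g$ *covers* $S\subseteq[D]$ if $A_g\subseteq S$ and $|S\setminus A_g|\le\mu$. We claim that
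$$B_0(\mathcal U_N,D)\ge N-1+\#\{S: S\text{ is covered by some type}\}. \tag{3}$$

Let $\tau_g$ be a chain on the predicates in $A_g$ with terminal leaf $e$. Label its other leaves without using $e$, and using $e'$ at most $m_{e'}-1$ times. This is possible because $L-\mu-1=\ell$ labels are available.

If $g$ covers $S$, obtain $t_{g,S}$ by replacing the terminal leaf of $\tau_g$ with a chain on $S\setminus A_g$ whose terminal leaf is $e'$ and whose other leaves are $e$. This is a tree of type $g$. It differs from $\tau_g$ exactly on the vectors that equal 1 throughout $S$.

Present the indicator vectors $x$ of the covered sets in order of nondecreasing size. In each round put $v_g=\tau_g(x)$ for all $g$ and answer $0$. By (2), every $(g,\tau_g)$ stays consistent. When $S$ is presented, no earlier set contains it. So if $g$ covers $S$, then $(g,t_{g,S})$ is still consistent and predicts a nonzero value. The learner must return $\perp$.

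Next, for $g=1,\dots,N-1$, present any $x$ with $v_g\ne\tau_g(x)$ and $v_{g'}=\tau_{g'}(x)$ for all $g'\ne g$, and answer $0$. Before this round $(g,\tau_g)$ and $(N,\tau_N)$ are both consistent, and they disagree. This forces $N-1$ further answers of $\perp$ and proves (3).

If $N\ge\Phi(D,\ell)$, let the sets $A_g$ include every set of size at most $\ell$. Then every set of size at most $L-1$ is covered. Together with (a), this proves (b).

For (c), choose the $A_g$ independently and uniformly among sets of size $\ell$. A given type covers a given set of size $L-1$ with probability
$$\pi=\tbinom{L-1}{\ell}\big/\tbinom D\ell=\tbinom{D-\ell}{\mu}\big/\tbinom D{L-1}.$$
The set is therefore covered with probability $1-(1-\pi)^N\ge\frac12\min\{1,N\pi\}$. Some choice of the $A_g$ covers at least the expected number of sets, and (3) gives (c). ∎

## S3 Proof of Theorem 2(a)

**Experts.** A conjunctive effect has one skeleton. By the Catalan count of binary trees, the number of skeletons of a disjunctive effect is at most
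$$\sum_{i<M}\frac1{i+1}\binom{2i}iD^i\le R,\qquad\text{where }R=(4D)^{M-1}.$$

Training an expert on a vector that it does not claim either creates a subcube or increases the dimension of one. For an expert of $(g,e)$ this happens at most $m_e(D+1)$ times.

Let $(g,t)$ be true. For each $e$, define a skeleton of $t$ recursively.

- If $t$ is a leaf or does not contain $e$, take the one-cell skeleton.
- If $e$ occurs in exactly one subtree of the root, take the skeleton of that subtree.
- If $e$ occurs in both subtrees, keep the root and attach the skeletons of the two subtrees.

By induction, this skeleton has at most $m_e$ cells, and each cell meets $t^{-1}(e)$ in a subcube or not at all. Its expert is trained only on vectors in $t^{-1}(e)$, so it claims only such vectors.

If this expert claims $x$ and $e=\lambda_g(v,y)$, then $y$ is the true next value. Hence the expert is never deleted. Since this holds for every $e$, including $*$, we always have $w_0(g,n)=1$ and so $W_0(n)\ge1$.

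A mistake with $j=0$ would produce counts with $W_0(n)<1$. So there are at most $k$ mistakes.

**The invariant $W_{j+1}(n)<1$.** Step 2 preserves this inequality, and step 3 does not change $n$ or $j$. It remains to check the initial state.

Fix any type and any integers $p_e\ge0$ with sum $k+1$. Bounding every factor in Definition 3 by its second argument shows that the product is at most $R^{K_0}\Lambda^{-(k+1)}$.

If $K_0\ge1$ there is a second bound. Let $I$ consist of the conjunctive effects, including $*$, and the $r$ disjunctive effects with the largest $p_e$ (or all of them, if there are fewer). If every omitted effect has $p_e\le q$, then
$$\sum_{e\in I}p_e\ge k+1-(K_0-r)q=r(q+1).$$
Otherwise each of the $r$ chosen disjunctive effects has $p_e\ge q+1$, and the same lower bound holds. Bounding the factors outside $I$ by 1 shows that the product is at most $R^r\Lambda^{-r(q+1)}$.

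By the choice of $\Lambda$, one of these bounds equals $1/(3N)$. Since $\theta^{k+1}<3$, we get $W_{k+1}(n)<1$.

**Counting $\perp$.** Fix a value of $j$. The counts $n$ are constant while $j$ has this value. Suppose that $T\ge1$ rounds with answer $\perp$ occur in this period, with observations $(x_s,v_s,y_s)$. In each of them $W_j(n^{y_s})\ge1$.

A type with some $n_{g,e}=0$ contributes zero to every potential, so fix a type $g$ whose counts are all positive. Let $e_s=\lambda_g(v_s,y_s)$, and let $b_s$ be the number of experts of $(g,e_s)$ that do not claim $x_s$. For this type, $n^{y_s}$ is obtained from $n$ by replacing $n_{g,e_s}$ with $b_s$. For every $p\ge0$,
$$\min\{1,b_s\Lambda^{-p}\}\le\Big(1+\frac{\Lambda b_s}{n_{g,e_s}}\Big)\min\{1,n_{g,e_s}\Lambda^{-p-1}\}.$$
Increasing $p_{e_s}$ by one in a maximiser for $w_j(g,n^{y_s})$ therefore gives
$$w_j(g,n^{y_s})\le\Big(1+\frac{\Lambda b_s}{n_{g,e_s}}\Big)w_{j+1}(g,n).$$

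Each expert counted by $b_s$ is then trained on a vector that it does not claim. Hence
$$\sum_s\frac{b_s}{n_{g,e_s}}\le\sum_{e\in g.E\cup\{*\}}m_e(D+1)\le(L+1)(D+1).$$
Summing over rounds and types, and using the invariant,
$$T\le\sum_sW_j(n^{y_s})\le\frac{W_{j+1}(n)}{\theta}\big(T+\Lambda(L+1)(D+1)\big)<\frac{T+\Lambda(L+1)(D+1)}{\theta}.$$
Thus $T<(k+1)\Lambda(L+1)(D+1)$. Summing over the $k+1$ values of $j$ completes the proof. ∎

## S4 An adversary, and proof of Theorem 2(b)

Let $d=\lfloor D/L\rfloor\ge1$.

**Lemma 1.** Fix a shape and probes $(e_c,u_c)$ with supports $S_c$, for $c=0,\dots,k$. Let $A$ be a possibly empty set of internal nodes, disjoint from every $S_c$, that forms a chain starting at the root. The rest of the shape takes the place of this chain's terminal leaf.

For each $c$ and each internal node $u$, let $f_{c,u}$ be a positive integer that equals 1 unless $u\in S_c\cup A$. Suppose that
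$$\prod_cf_{c,u}\le d\ \text{ for every }u,\qquad\prod_c\prod_{u\in A}f_{c,u}\le N.$$
Then
$$B_k(\mathcal U_N,D)\ge\min_c\prod_uf_{c,u}-1.$$
If $A=\emptyset$, the same bound holds for every family containing a type that admits the shape.

*Proof.* Consider arrays $z=(z_{c,u})$ with $z_{c,u}\in[f_{c,u}]$. Give each node $u$ a private pool of predicates, one for each possible column $(z_{c,u})_c$. The pools contain at most $(L-1)d\le D$ predicates in total.

Let $t_z$ be the tree of the given shape that tests, at each node $u$, the predicate named by column $u$ of $z$. Assign distinct types to the distinct restrictions of $z$ to the columns in $A$, and call the resulting type $g_z$.

For each $c$ and each possible value $\rho=(\rho_u)_u$ of row $c$, we construct an input that asks whether row $c$ equals $\rho$. Let $Q$ be the path from the root to $u_c$. It begins with $A$ and contains $S_c$. At $u_c$, call the direction away from $e_c$ *forward*. At the other nodes of $Q$, forward means towards $u_c$. Define $x$ as follows.

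- For $u\in Q$, a predicate in the pool of $u$ points forward if and only if its $c$-th index is $\rho_u$.
- For $u\notin Q$, all predicates in the pool point to the same subtree, chosen to contain $e_c$ if possible.

If row $c$ of $z$ equals $\rho$, then $x$ goes forward throughout $Q$ in $t_z$. It reaches a leaf that does not depend on the rest of $z$, with some label $e'\ne e_c$.

Otherwise $x$ turns off at the first node $u\in Q$ with $z_{c,u}\ne\rho_u$, and this node lies in $S_c\cup A$. If $u\in S_c$, then $x$ enters a subtree that contains $e_c$ and has no node of $Q$, so $t_z(x)=e_c$. If $u\in A$, then $x$ reaches the leaf of $u$.

Because $A$ is an initial part of $Q$, the type $g_z$ determines whether the last case occurs, and at which leaf. Set $v_{g_z}$ to the label of that leaf if it does occur, and to $e_c$ otherwise. Set any remaining coordinates of $v$ arbitrarily. Then $(g_z,t_z)$ predicts $(e'-e_c)\mathbf 1\ne0$ if row $c$ equals $\rho$, and predicts $0$ if it does not.

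When $A=\emptyset$ only one type is used. Any type admitting the shape and any $v$ will then do, and the two answers are $e'(v)\ne e_c(v)$.

The adversary plays stages $c=0,\dots,k$. In stage $c$ all $\prod_uf_{c,u}$ values of row $c$ are initially possible. While at least two remain, it asks about one of them, $\rho$.

- If the learner returns $\perp$, the adversary answers "not equal" and discards $\rho$.
- If the learner predicts, the adversary gives one of the two answers that differs from the prediction. It fixes row $c$ to a remaining value consistent with that answer and starts the next stage.

The answers in stage $c$ constrain only row $c$, so some hypothesis is always consistent with all answers. The learner cannot make a mistake in all $k+1$ stages. In some stage $c$ it therefore returns $\perp$ exactly $\prod_uf_{c,u}-1$ times. ∎

**Proof of Theorem 2(b).** The upper bound is part (a). For the lower bound, put $a=K-k-2$ and take the chain that has, from top to bottom:

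1. a set $A$ of $a$ nodes with leaves $K-1,\dots,k+2$;
2. for each disjunctive effect $e$, a block of $M-1$ nodes with leaves $e$;
3. nodes $u_k,\dots,u_0$, where $u_c$ has leaf $c+1$;
4. the terminal leaf $0$.

Every effect $e$ occurs exactly $m_e$ times. Put $N'=\min\{N,d^a\}$ and $\Lambda'=\Lambda_k(N',d)\ge1$. Since $d\ge D/(2L)$ and $N\le D^a$, we have $N'\ge N/(2L)^a$. Hence $d\Lambda'=\Omega(D\Lambda_k(N,D))$.

Suppose first that $K_0\ge1$, and let $e_c=c\bmod K_0$. As $e_c\le c$, the pair $(e_c,u_c)$ is a probe whose support is $u_c$ together with the block of $e_c$. Let $q_e$ be the number of $c$ with $e_c=e$. It equals $q+1$ for $r$ disjunctive effects and $q$ for the others. Define
$$\delta_c=\max\{1,\ \Lambda'd^{-(M-1)/q_{e_c}}\}.$$
Then $\prod_c\delta_c=\prod_{e<K_0}\max\{1,\Lambda'^{\,q_e}d^{-(M-1)}\}$. Because the factors are nondecreasing in $q_e$, this product is one of
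$$1,\qquad\Lambda'^{\,r(q+1)}d^{-r(M-1)},\qquad\Lambda'^{\,k+1}d^{-K_0(M-1)}.$$
By Definition 1 it is at most $N'$. In particular, every $\delta_c$ equals 1 if $a=0$.

Set

- $f_{c,u_c}=d$;
- $f_{c,u}=\lfloor d^{1/q_{e_c}}\rfloor$ for $u$ in the block of $e_c$;
- $f_{c,u}=\lfloor\delta_c^{1/a}\rfloor$ for $u\in A$;
- $f_{c,u}=1$ otherwise.

Every column has product at most $d$; for $u\in A$ this uses $N'\le d^a$. The entries over $A$ have total product at most $N'\le N$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, row $c$ has product at least
$$2^{-L}\,d\cdot d^{(M-1)/q_{e_c}}\delta_c\ge2^{-L}d\Lambda'.$$
Lemma 1 gives the result.

If $K_0=0$ there are no blocks. Take $e_c=0$ and $\delta_c=\Lambda'$, so that $\prod_c\delta_c=N'$. The same choices of $f$ on $u_c$ and $A$ again give row products of at least $2^{-L}d\Lambda'$. ∎

## S5 Proof of Theorem 3

**Lower bound.** Choose a shape and probes attaining $\beta_k$. Then $|\bigcup_{c\in J}S_c|\ge\beta_k|J|$ for every $J$. By the fractional form of Hall's theorem (max-flow min-cut), there are numbers $\gamma_{c,u}\ge0$, zero unless $u\in S_c$, such that $\sum_u\gamma_{c,u}=\beta_k$ for every $c$ and $\sum_c\gamma_{c,u}\le1$ for every $u$.

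Apply Lemma 1 with $A=\emptyset$ and $f_{c,u}=\lfloor d^{\gamma_{c,u}}\rfloor$. This gives $B_k(\hat{\mathcal G},D)\ge2^{-L}d^{\beta_k}-1$, which is $\Omega(D^{\beta_k})$ because $\beta_k>0$.

**Upper bound.** We use a regular version of the extended mistake trees of [7]. Fix an integer $T\ge2$. Call a set $H$ of hypotheses *$0$-deep* if it is nonempty. Call it *$(j+1)$-deep* if there are observations $o_1,\dots,o_T$ such that, for every $i$, the members of $H$ consistent with $o_1,\dots,o_{i-1}$ and inconsistent with $o_i$ form a $j$-deep set. By induction, a superset of a $j$-deep set is $j$-deep.

*Step 1: if the set of all hypotheses is not $(k+1)$-deep, then $B_k(\hat{\mathcal G},D)\le(k+1)(T-1)$.*

The learner keeps the set $H$ of consistent hypotheses and its remaining budget $j$. It maintains the invariant that $H$ is not $(j+1)$-deep. It predicts $y$ if the members of $H$ that do not predict $y$ fail to form a $j$-deep set. If there is no such $y$, it returns $\perp$.

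A mistake preserves the invariant with $j-1$ in place of $j$, and no mistake is possible when $j=0$. If $T$ answers of $\perp$ occurred with the same $j$, their observations would show that $H$ was $(j+1)$-deep before the first of them. This proves the step.

*Step 2: associating probes with hypotheses.*

Suppose the set of all hypotheses is $(k+1)$-deep. Unrolling the definition gives a hypothesis $h_z$ for each $z=(z_0,\dots,z_k)\in[T]^{k+1}$, and an observation for each nonempty prefix, such that for every $c$,
$$h_z\text{ is inconsistent with }o_{z_0\dots z_c}\text{ and consistent with }o_{z_0\dots z_{c-1}i}\text{ for all }i<z_c. \tag{4}$$

Fix $z$ and $c$. Write $h_z=(g,t)$, $o_{z_0\dots z_c}=(x,v,y)$ and $e=\lambda_g(v,y)$. If $e$ labels no leaf of $t$, put $S_c(z)=\emptyset$. Otherwise let $u$ be the last node on the path of $x$ whose subtree contains $e$. Since $t(x)\ne e$, the pair $(e,u)$ is a probe. Let $S_c(z)$ be its support.

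We claim that every hypothesis with the same type and shape as $h_z$, and with the same predicates on $S_c(z)$, is inconsistent with $o_{z_0\dots z_c}$.

This is clear if $e$ labels no leaf. Otherwise follow $x$ in such a tree. At an ancestor of $u$ that belongs to $S_c(z)$, it moves towards $u$, as it does in $t$. At any other ancestor of $u$, it either moves towards $u$ or enters a subtree without $e$. At $u$ it enters the subtree without $e$. It therefore cannot reach $e$, which proves the claim.

*Step 3: making the probes uniform.*

Colour each $z$ by the type and shape of $h_z$ and by the sets $S_0(z),\dots,S_k(z)$. The number $\chi$ of possible colours does not depend on $D$ or $T$.

Regard $[T]^{k+1}$ as the leaves of a complete $T$-ary tree. Working upwards, give each internal vertex the most frequent colour among its children, and keep $T'=\lceil T/\chi\rceil$ children of that colour. This leaves a complete $T'$-ary subtree whose leaves all have one colour.

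Renumber the children in their original order. Then (4) holds on $[T']^{k+1}$, with a common type, a common shape and common sets $S_0,\dots,S_k$.

*Step 4: counting.*

Fix a nonempty $J\subseteq\{0,\dots,k\}$, and consider the $T'^{\,|J|}$ indices $z$ with $z_c=1$ for all $c\notin J$. Two of them, $z$ and $z'$, first differ at some $c\in J$, say with $z_c<z'_c$. By (4), $h_{z'}$ is consistent with $o_{z_0\dots z_c}$. By the claim in step 2, $h_z$ and $h_{z'}$ use different predicates somewhere on $S_c$.

These hypotheses therefore have distinct assignments of predicates to $\bigcup_{c\in J}S_c$, and so
$$T'^{\,|J|}\le D^{|\bigcup_{c\in J}S_c|}. \tag{5}$$

Now take $T=\lfloor\chi D^{\beta_k}\rfloor+1$, so that $T'>D^{\beta_k}\ge1$. Applying (5) to singletons shows that every $S_c$ is nonempty, and hence is the support of a probe. By the definition of $\beta_k$, some nonempty $J$ then has $|\bigcup_{c\in J}S_c|\le\beta_k|J|$. This contradicts (5).

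So the set of all hypotheses is not $(k+1)$-deep, and step 1 gives $B_k(\hat{\mathcal G},D)\le(k+1)\chi D^{\beta_k}$. ∎

## S6 Proofs of the corollaries

**Corollary 1.** We have $q+1=\lceil(k+1)/K_0\rceil$. Theorem 2(a) with $N$ fixed gives $\beta_k\le1+(M-1)/(q+1)$.

For $k\le K-2$, use the chain and probes from the proof of Theorem 2(b). If the probes indexed by $J$ involve $i$ effects, then $|J|\le i(q+1)$, and their supports have a union of size $|J|+i(M-1)$. This gives the matching lower bound.

Taking $J=\{0,\dots,k\}$ shows that $\beta_k\le(L-1)/(k+1)$ for every $k$. For the reverse inequality, let $L-M\le k+1\le L-1$ and fix a disjunctive effect $e$ of the given type. Take a chain whose first $M-1$ nodes have leaf $e$, whose remaining $L-M$ nodes carry the other effects, and whose terminal leaf is $e$.

Each of the last $L-M$ nodes $u$ gives a probe $(e,u)$, supported on $u$ and the first $M-1$ nodes. Choose $k+1$ of these probes, using each at least once. If a nonempty $J$ misses $i$ of the distinct probes, then $|J|\le k+1-i$ and the union has size $L-1-i$. The ratio is at least
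$$\frac{L-1-i}{k+1-i}\ge\frac{L-1}{k+1}.$$

Finally, $\beta_{L-2}=1$, and $M\ge2$ gives $\beta_{L-3}=(L-1)/(L-2)>1$. Since $B_k$ is nonincreasing in $k$, the last statement follows from Theorem 3. ∎

**Corollary 2.** In each episode the agent builds a model from the responses that its learners would currently give, without updating them. If the model can reach a transition with a response of $\perp$ within the horizon, the agent follows a plan that does so. Otherwise it follows an optimal plan for the model.

If the agent meets a wrong prediction or a $\perp$, it passes the first such input and its outcome to the learner concerned, and finishes the episode arbitrarily. This always happens when the plan aims for a $\perp$.

Suppose instead that every transition was predicted correctly but the episode was suboptimal. Then no $\perp$ is reachable in the model, and the agent obtained the model's optimal return. The teacher's trajectory has a higher return, so the model cannot reproduce it. The first transition that the model does not reproduce is reachable in the model, so it contains a wrong prediction. The agent passes that input and its outcome to the learner concerned.

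Every suboptimal episode thus uses one mistake or one $\perp$ of some learner, and every demonstration uses one mistake. Summing over the $P$ learners gives both bounds. ∎
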